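\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\,\mathrm{d}}
\DeclareMathOperator{\artanh}{artanh}
\begin{document}
\title{The size of a survey at finite temperature: sharp worst-case bounds for any fixed number of steps of replica symmetry breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The messages of finite temperature survey propagation are distributions on an interval, which Wemmenhove and Kappen represented by large samples. We determine how far this representation can be improved. For Ising spins with bounded cavity fields, at fixed temperature and with distinct Parisi parameters in $(0,1)$, we ask how many continuous parameters are needed to store an arbitrary survey so that the marginal and the free energy of its link are preserved to within $\eps$. Put $\ell=2\log(1/\eps)/\log(1/q)$, where $q$ is an explicit elliptic nome. As $\eps\to0$, the answer is $(1+o(1))\ell$ for one step of replica symmetry breaking. Its logarithm is asymptotic to $\pi\sqrt{2\ell/3}$ for two steps, to $\pi^2\ell/(6\log\ell)$ for three, to $\pi^2\ell/(6\log\log\ell)$ for four, and so on. We also find the corresponding numbers of bits, without any continuity assumption. For one step, a Gaussian quadrature rule is asymptotically optimal. At the parameters of the Sourlas code of Wemmenhove and Kappen, replacing any one survey by 16 weighted fields changes the magnetization on its link by less than $1.2\times10^{-5}$.
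\end{abstract}

\section{Introduction}

The cavity method has supplied information processing with a hierarchy of message passing algorithms. At its base is belief propagation (BP), which for Ising spins sends one number along each link. With one step of replica symmetry breaking (1RSB) the message becomes a survey, that is, a distribution of such numbers \cite{MP}. With $r$ steps it is a distribution of messages of the previous level. Whether these algorithms can be run depends largely on how compactly their messages can be stored.

Compact descriptions are known in special cases. At zero temperature one may restrict the fields to integers, as survey propagation (SP) does for satisfiability \cite{MPZ}. When the Parisi parameter equals one, the means of the surveys obey the BP equations \cite{MM}. At infinite connectivity the surveys reduce to Gaussian families \cite{AKUZ}.

Wemmenhove and Kappen \cite{WK} ran SP outside these cases, on a biased Sourlas code at finite temperature and finite connectivity. It recovered the message on instances where BP did not. The first obstacle they list is the lack of an efficient parametrization. Each survey was represented by 1024 sampled fields, and the cost restricted their experiments. They also point out that further steps of replica symmetry breaking may be needed. Hatchett and Kabashima \cite{HK} found indications that a second step helps in decoding, but for reasons of cost explored it only briefly, at zero temperature.

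In this paper we determine the asymptotic size of the smallest representation that preserves, to within $\eps$, the marginal and the free energy of a link for all surveys with fields in a given bounded range. The temperature, the number of steps and the Parisi parameters $1>m_1>\dots>m_r>0$ are fixed as $\eps\to0$.
\begin{itemize}
\item With one step, a deterministic rule with $M$ weighted fields has error $O(q^M)$, where $M$ independent samples have error of order $M^{-1/2}$. No continuous parametrization, linear or not, has a better exponential rate per parameter.
\item With two or more steps, no power of $\log(1/\eps)$ parameters or bits is enough. Nevertheless $\eps^{-o(1)}$ of them suffice for each fixed $r$. We find the logarithm of the minimal number, including its leading constant.
\item The algorithm can be run on compressed surveys, with error bounds that depend on the number of iterations but not on the size of the graph.
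\end{itemize}
The lower bounds concern the worst case over surveys. They persist arbitrarily near any given survey, but they are not statements about the typical survey of a random instance. We know of no earlier quantitative lower bound for this problem.

Several of our tools are classical. Zolotarev's rational functions are a standard route to low rank approximations of Cauchy kernels \cite{BT}, and Gaussian rules for rational functions are treated in \cite{Gautschi}. We take the maximal volume principle from \cite{GT}, and the use of Borsuk's theorem against continuous parametrizations from \cite{DHM}. Upper bounds obtained by counting Taylor monomials in infinitely many variables go back at least to \cite{TS}; see also \cite{GO}. The effect of a holomorphic map on algebraically decaying widths is studied in \cite{CD,LZ}. The main work here is a lower bound which matches the monomial count so closely that the two bounds can be iterated through the whole hierarchy without losing the constant.

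In the next sections we introduce the model and the message passing equations. We then describe the quadrature rule, prove the general bounds, and apply them to single instances. Two appendices contain the rank estimates on which the bounds rest.

\section{The 3-spin model}

We consider $N$ spins $\sigma_i\in\{-1,1\}$ at inverse temperature $0<\beta<\infty$, with Hamiltonian
\[
H(\sigma)=-\sum_\nu J_\nu\sigma_{\nu_1}\sigma_{\nu_2}\sigma_{\nu_3}-\sum_i\theta_i\sigma_i .
\]
Here $J_\nu=\pm1$ and $|\theta_i|\le\theta$ for some $\theta>0$. The set $\partial i$ of interactions containing site $i$ has $k\ge2$ elements. In the Sourlas code of \cite{WK}, the $J_\nu$ are the received bits and the $\theta_i$ are the biases. We write $\tau_\nu=\tanh(\beta J_\nu)$ and
\begin{equation}\label{ab}
a=\tanh[\beta(k-1+\theta)],\qquad b=a^2\tanh\beta,\qquad \kappa=ab .
\end{equation}
The results are expressed through the elliptic nome of $\kappa$,
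\begin{equation}\label{nome}
q=e^{-2\gamma},\qquad \gamma=\frac{\pi\,\mathbf K(\sqrt{1-\kappa^2})}{2\,\mathbf K(\kappa)},\qquad
\mathbf K(\kappa)=\int_0^{\pi/2}\frac{\mathrm d\phi}{\sqrt{1-\kappa^2\sin^2\phi}} .
\end{equation}
Theorems \ref{gauss} and \ref{main} hold for any $a,b\in(0,1)$, and so apply equally to other Ising models with bounded messages. Throughout, $C$ denotes a constant that may depend on the fixed parameters and on a small auxiliary number $\delta>0$.

\section{The methods}

\subsection{Belief propagation}

We describe a cavity field $h$ by $x=\tanh(\beta h)$. The message from site $i$ to interaction $\mu$ is computed from $2(k-1)$ incoming messages by
\begin{equation}\label{bp}
x'=\frac{z_+-z_-}{z},\qquad z=z_++z_-,\qquad
z_\sigma=e^{\beta\theta_i\sigma}\prod_{\nu\in\partial i\setminus\mu}(1+\sigma\tau_\nu x_{\nu_1}x_{\nu_2}).
\end{equation}
This update preserves the interval $X_0=[-a,a]$. The message travelling in the opposite direction, $y=\tau_\mu x_{\mu_1}x_{\mu_2}$, ranges over $Y_0=[-b,b]$.

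\subsection{Replica symmetry breaking in $r$ steps}

Fix Parisi parameters $1>m_1>\dots>m_r>0$. Let $X_j$ be the set of probability measures on $X_{j-1}$, with the weak topology, and define $Y_j$ in the same way from $Y_0$. These are compact metric spaces. Their elements are the surveys of level $j$.

For a positive continuous function $G$ of several messages, define nested averages by
\[
[G]_0=G,\qquad [G]_j(W_1,\dots,W_d)=\Big(\int [G]_{j-1}^{\,m_j}\rd W_1\cdots\mathrm dW_d\Big)^{1/m_j}.
\]
Let $u$ and $c>0$ be continuous functions of a group of messages. The \emph{image} of their surveys under $u$ with weight $c$ is defined recursively. At level $0$ it is the value of $u$. At level $j$ it is the law of the level $j-1$ image under the probability measure proportional to $[c]_{j-1}^{m_j}\rd W_1\cdots\mathrm dW_d$. If $U$ is this image, induction on the level gives
\begin{equation}\label{comp}
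[\,c\,G(u,\cdot)\,]_r(W_1,\dots,W_d,\cdot)=[c]_r(W_1,\dots,W_d)\,[G]_r(U,\cdot),
\end{equation}
where the dots stand for any further messages and their surveys.

The SP update is the image under $x'$ with weight $z$. For $r=1$ this is the usual reweighting by $z^m$ \cite{MP,WK}.

A link carries a survey $W\in X_r$ and an opposing survey $V\in Y_r$, which is the image under $\tau_\mu x_{\mu_1}x_{\mu_2}$ with weight $1$. Every element of $Y_r$ is such an image, as one sees by concentrating $x_{\mu_2}$ at $a$. With a probing field $g$ on the spin, put
\[
F(W,V;g)=\log\big[(1+xy)\cosh g+(x+y)\sinh g\big]_r(W,V).
\]
The two observables of the link are
\[
F(W,V)=F(W,V;0),\qquad \cM(W,V)=\partial_gF(W,V;0).
\]
Up to an additive constant, $-F/\beta$ is the free energy contribution of the interaction. The SP estimate of the marginal of the spin is $(1+\sigma\cM)/2$.

Successive levels are related by $F_j=m_j^{-1}\log\int e^{m_jF_{j-1}}$. Writing $\langle\cdot\rangle$ for the corresponding tilted average, we have
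\begin{equation}\label{der}
F_j'=\langle F_{j-1}'\rangle,\qquad
F_j''=\langle F_{j-1}''\rangle+m_j\big(\langle F_{j-1}'^{\,2}\rangle-\langle F_{j-1}'\rangle^2\big).
\end{equation}
Higher derivatives are likewise polynomials in averages of products of derivatives of $F_{j-1}$. Hence each $g$-derivative of $F$ is bounded uniformly in $W$, $V$ and bounded $g$.

We shall combine this with the Landau--Kolmogorov inequality, in the following form. For a family of functions on a fixed compact interval, whose derivatives of each order are uniformly bounded, and for every $\delta>0$,
\begin{equation}\label{LK}
\|f\|_\infty\le\eps\le1\quad\Longrightarrow\quad\|f'\|_\infty+\|f''\|_\infty\le C\eps^{1-\delta}.
\end{equation}

\subsection{Zolotarev's rational functions}

Let $\zeta_n$ be the minimum, over rational functions $R$ of degree at most $n$, of
\[
\max_{x\in X_0,\ y\in Y_0}|\rho(x,y)|,\qquad \rho(x,y)=\frac{R(x)}{R(-1/y)} .
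\]
This is the Zolotarev number of $[-a,a]$ and $\{x\in\mathbb R:|x|\ge1/b\}\cup\{\infty\}$. The map $x=a\,\mathrm{sn}(u,\kappa)$ identifies the complement of these two sets with a cylinder of circumference $4\mathbf K(\kappa)$ and height $\mathbf K(\sqrt{1-\kappa^2})$. The complement is therefore conformally an annulus with ratio of radii $e^\gamma$. The known bounds for two real intervals \cite[equation (3.1) and corollary 3.2]{BT} are invariant under M\"obius maps, and give
\begin{equation}\label{zol}
e^{-\gamma n}\le\zeta_n\le4e^{-\gamma n}.
\end{equation}
The lower bound is due to Gonchar. The minimum is attained by an explicit real function $R=P/Q$ of degree $n$ \cite[theorem 3.3]{BT}, and we may take $Q>0$ on $X_0$.

For fixed $y$, the function $1-\rho(x,y)$ vanishes at $x=-1/y$. Consequently
\begin{equation}\label{Gamma}
\Gamma(x,y):=\frac{1-\rho(x,y)}{1+xy}=\frac{p_y(x)}{Q(x)},\qquad \deg p_y\le n-1,
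\end{equation}
where the coefficients of the polynomial $p_y$ are continuous in $y$.

\section{Finite temperature survey propagation without sampling}

Take $r=1$ and write $m=m_1$. Given $M$, let $Q$ be the denominator above for $n=2M-1$. For a survey $W$, let $x_i\in X_0$ and $w_i>0$ be the nodes and weights of the $M$-point Gaussian rule for the measure $\mathrm dW/Q$, and put
\begin{equation}\label{rule}
W'=\sum_{i=1}^M w_iQ(x_i)\,\delta_{x_i}.
\end{equation}
If $W$ has at most $M$ atoms, we keep $W'=W$. The rule does not depend on $m$.

\begin{theorem}\label{gauss}
Suppose that $\zeta=4q^{M-1/2}<1$, and let $\eta=\log\frac{1+\zeta}{1-\zeta}$. Then $W'$ is a survey, and for all $V\in Y_1$ and $0<m<1$,
\[
|\cM(W,V)-\cM(W',V)|\le\eta,\qquad |F(W,V)-F(W',V)|\le\eta/m .
\]
\end{theorem}

\begin{proof}
The measures $W$ and $W'$ give the same integral to $p/Q$ whenever $\deg p\le n$. Taking $p=Q$ shows that $W'$ is normalized.

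Let $f(x)=(1\pm x)/(1+xy)$ with $y\in Y_0$. By \eqref{Gamma}, the two measures agree on $f\cdot(1-\rho)$. Since $f>0$ and $|\rho|\le\zeta$, the ratio of their integrals of $f$ lies in $[e^{-\eta},e^{\eta}]$. This property passes to positive mixtures of such functions. By Euler's formula
\begin{equation}\label{euler}
(1+xy)^{m-1}=\frac{\sin\pi m}{\pi}\int_0^1\frac{t^{-m}(1-t)^{m-1}}{1+txy}\rd t,
\end{equation}
it therefore holds for
\[
Z_\pm=\tfrac12\iint(1\pm x)(1\pm y)(1+xy)^{m-1}\rd W\rd V .
\]
The claims follow from $F=m^{-1}\log(Z_++Z_-)$ and $\cM=\tanh\big(\tfrac12\log(Z_+/Z_-)\big)$.
\end{proof}

The experiments of \cite{WK} use $k=4$, $\beta=5$ and $\theta=1.5$, for which $\log(1/q)\approx0.8668$. The theorem gives the following guarantees.
\begin{center}
\begin{tabular}{c|ccc}
weighted fields $M$ & 8 & 16 & 24\\ \hline
error in $\cM$ is below & $1.3\times10^{-2}$ & $1.2\times10^{-5}$ & $1.2\times10^{-8}$
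\end{tabular}
\end{center}
For comparison, 1024 independent samples from $W=(\delta_a+\delta_{-a})/2$ estimate $\cM(W,\delta_0)$ with a standard error of $3.1\times10^{-2}$. As $\beta\to\infty$ we have $\log(1/q)\sim\pi^2/(2\beta)$, so the number of fields required by the bound grows linearly in $\beta$.

\section{The minimal size of a survey}

A \emph{representation} is a map $\Phi$ defined on $X_r$. It has \emph{accuracy} $\eps$ if $\Phi(W)=\Phi(W')$ implies
\begin{equation}\label{acc}
|F(W,V)-F(W',V)|\le\eps,\qquad|\cM(W,V)-\cM(W',V)|\le\eps
\end{equation}
for all $V\in Y_r$. This is necessary if any procedure, however expensive, is to recover the two observables to within $\eps/2$ from $\Phi(W)$ and $V$. It is sufficient for recovering them to within $\eps$.

Let $n_r(\eps)$ be the least $n$ for which a continuous $\Phi:X_r\to\mathbb R^n$ has accuracy $\eps$. Let $B_r(\eps)$ be the least $B$ for which an arbitrary $\Phi:X_r\to\{0,1\}^B$ has accuracy $\eps$. We write $\log^{(j)}$ for the $j$-fold iterated natural logarithm.

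\begin{theorem}\label{main}
Fix $a,b\in(0,1)$, $r\ge1$ and $1>m_1>\dots>m_r>0$. Let $q$ be the nome of $ab$, and let $\ell=2\log(1/\eps)/\log(1/q)$. As $\eps\to0$,
\[
n_1(\eps)\sim\ell,\qquad \log n_2(\eps)\sim\pi\sqrt{\frac{2\ell}{3}},\qquad
\log n_r(\eps)\sim\frac{\pi^2}{6}\,\frac{\ell}{\log^{(r-2)}\ell}\quad(r\ge3),
\]
and
\[
B_1(\eps)\sim\tfrac12\,\ell\,\log_2(1/\eps),\qquad \log B_r(\eps)\sim\log n_r(\eps)\quad(r\ge2).
\]
The same asymptotics hold if only one of the two conditions \eqref{acc} is imposed. They also hold if $\Phi$ need only be defined on $\{(1-\omega)W_*+\omega W:W\in X_r\}$, for any fixed $W_*\in X_r$ and $0<\omega\le1$.
\end{theorem}

The form of the result has a simple heuristic reading. A 1RSB survey has one mode of importance $e^{-\gamma j}$ for each $j\ge1$. At the next level one must record the averages of products of modes, and these are labelled by partitions of integers up to $\ell$. Then come partitions of partitions, and so on. The formulas for $r=2$ and $r=3$ are the growth laws of Hardy and Ramanujan \cite{HR} and of Kaneiwa \cite{Kaneiwa} for these objects. The lower bounds say that neither the positivity of surveys nor nonlinear processing reduces this count at leading order.

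\subsection{The kernels of the hierarchy}

Define $K_r=[1+xy]_{r-1}^{\,m_r}$ on $X_{r-1}\times Y_{r-1}$. Then
\begin{equation}\label{rec}
Z_r(W,V):=e^{m_rF(W,V)}=\iint K_r\rd W\rd V,\qquad K_1=(1+xy)^{m_1},\qquad K_{r+1}=Z_r^{\,m_{r+1}/m_r}.
\end{equation}
All these functions take values in $[1-\kappa,1+\kappa]$.

For a continuous kernel $K$ on a product of compact metric spaces, let $d_n(K)$ be the infimum of $\|K-\sum_{i\le n}\varphi_i\otimes\psi_i\|_\infty$ over continuous $\varphi_i,\psi_i$. A partition of unity in $y$ shows that $d_n(K)$ is also the infimum of $\sup_y\mathrm{dist}(K(\cdot,y),U)$ over spaces $U$ of continuous functions with $\dim U\le n$. Put
\[
\cN_K(L)=\min\{n:d_n(K)<e^{-L}\},\qquad \cN_r=\cN_{K_r},
\]
and
\[
c=\frac{\pi^2}{6\gamma},\qquad f_2(L)=2\sqrt{cL},\qquad f_r(L)=\frac{cL}{\log^{(r-2)}L}\quad(r\ge3).
\]
The following two statements are proved in the appendices.

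\begin{proposition}\label{rank}
(i) We have $d_n(K_1)=e^{-\gamma n+o(n)}$, so that $\cN_1(L)\sim L/\gamma$. For each $0<\gamma'<\gamma$ there is an expansion $K_1-1=\sum_{j\ge1}\varphi_j\otimes\psi_j$ in continuous functions with $\|\varphi_j\|_\infty\le1$ and $\|\psi_j\|_\infty\le Ce^{-\gamma'j}$.

(ii) For $r\ge2$ we have $\log\cN_r(L)\sim f_r(L)$ as $L\to\infty$.
\end{proposition}

\begin{lemma}\label{normal}
(i) A continuous kernel $H$ of rank at most $n$ can be written as $\sum_{i\le n}\varphi_i\otimes\psi_i$ with $\|\varphi_i\|_\infty\le1$ and $\|\psi_i\|_\infty\le\|H\|_\infty$.

(ii) If $d_{n+3}(K)>0$, there are probability measures $W_w$ and $V_v$, affine in $w,v\in[-1,1]^n$, such that
\begin{equation}\label{nf}
\iint K\rd W_w\rd V_v=z_0+\sum_{j=1}^n\lambda_jw_jv_j,\qquad \lambda_j\ge\frac{d_{j+3}(K)}{(n+4)^7}.
\end{equation}
\end{lemma}

\subsection{Upper bounds in theorem \ref{main}}

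Choose $b'\in(b,1)$, and apply proposition \ref{rank} with $b'$ in place of $b$. For an approximation of $K_r$ of rank $\cN_r(L)$ and error below $e^{-L}$, put $\Phi(W)=(\int\varphi_i\rd W)_i$. This map is continuous. If $\Phi(W)=\Phi(W')$, the values of $Z_r$, and hence those of $F$, differ by $O(e^{-L})$ against every survey built on $[-b',b']$.

To pass to the magnetization, note that
\[
(1+xy)\cosh g+(x+y)\sinh g=(\cosh g+y\sinh g)(1+xy_g),\qquad y_g=\tanh(g+\artanh y).
\]
For $|y|\le b$ and $g$ in a fixed neighbourhood of $0$ we have $|y_g|\le b'$. By \eqref{comp},
\[
F(W,V;g)-F(W',V;g)=F(W,V^g)-F(W',V^g),
\]
where $V^g$ is the image of $V$ under $y_g$ with weight $\cosh g+y\sinh g$. This difference is $O(e^{-L})$. By \eqref{LK}, the magnetizations differ by $O(e^{-(1-\delta)L})$. Thus $L=\log(1/\eps)/(1-2\delta)$ gives accuracy $\eps$ when $\eps$ is small. Letting $\delta\to0$ and $b'\to b$ proves the upper bounds on $n_r$, because $\gamma$ is continuous in $b$.

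For $B_r$ with $r\ge2$, normalize the expansion by lemma \ref{normal}(i), and round each coordinate to a multiple of $e^{-L}/\cN_r(L)$. This takes $O(L)$ bits per coordinate, and the error in $Z_r$ remains $O(e^{-L})$.

For $B_1$, use the expansion in proposition \ref{rank}(i). Keep the terms $j\le L/\gamma'$, and round $\int\varphi_j\rd W$ to a multiple of $e^{\gamma'j-L}$. The error in $Z_1$ is $O(Le^{-L})$, and the number of bits is
\[
\sum_{j\le L/\gamma'}\Big(\frac{L-\gamma'j}{\log2}+O(1)\Big)\sim\frac{L^2}{2\gamma'\log2}.
\]
In both cases we conclude as before, letting also $\gamma'\to\gamma$.

\subsection{Lower bounds in theorem \ref{main}}

We first show that the magnetizations alone determine the free energy.

\begin{lemma}\label{mag}
If $|\cM(W,V)-\cM(W',V)|\le\eps$ for all $V\in Y_r$, then $|F(W,V)-F(W',V)|\le C\eps$ for all $V\in Y_r$.
\end{lemma}

\begin{proof}
Put $\Delta(V)=F(W,V)-F(W',V)$. Both $Z_r$ and $Z_r\cM$ are affine in $V$. Therefore, with $\cM_i=\cM(W,V_i)$,
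\[
\cM\big(W,\tfrac12(V_1+V_2)\big)=\xi\cM_1+(1-\xi)\cM_2,\qquad
\xi=\frac{Z_r(W,V_1)}{Z_r(W,V_1)+Z_r(W,V_2)}.
\]
Subtracting the same identity for $W'$ gives $|\xi-\xi'|\,|\cM_1-\cM_2|\le2\eps$. The weights $\xi,\xi'$ are bounded away from $0$ and $1$, and their log-odds differ by $m_r(\Delta(V_1)-\Delta(V_2))$. Hence
\begin{equation}\label{sep}
|\Delta(V_1)-\Delta(V_2)|\;|\cM_1-\cM_2|\le C\eps .
\end{equation}

Let $V^{(y)}$ be the survey concentrated at $y$ on every level. Then $\cM(W,V^{(y)})$ equals $\partial_gF(W,V^{(0)};g)$ at $g=\artanh y$. By \eqref{der}, the second derivative is at least $\cosh^{-2}(\artanh a+\artanh b)$ for $|g|\le\artanh b$. So $\cM(W,V^{(b)})-\cM(W,V^{(-b)})\ge2c_0$, with $c_0>0$ independent of $W$.

Every $\cM(W,V)$ is thus at distance at least $c_0$ from one of these two values. By \eqref{sep}, $\Delta(V)$ is within $C\eps$ of one of $\Delta(V^{(\pm b)})$, and these are within $C\eps$ of each other. Since $\Delta(V^{(0)})=0$, the lemma follows.
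\end{proof}

Let $L=\log(1/\eps)$, and suppose that $\Phi$ satisfies either condition in \eqref{acc}. Apply \eqref{nf} to $K_r$, taking for $v$ the unit coordinate vectors. With lemma \ref{mag}, this gives
\begin{equation}\label{fibre}
\Phi(W_w)=\Phi(W_{w'})\quad\Longrightarrow\quad\lambda_j|w_j-w_j'|\le C\eps\ \text{ for all } j .
\end{equation}
Replacing $W_w$ by $(1-\omega)W_*+\omega W_w$ only changes $C$, because $Z_r$ is affine in $W$. The rest of the argument therefore also proves the last assertion of the theorem.

Take $n=\cN_r((1-\delta)L)-4$. Since $\log n=o(L)$, every $\lambda_j$ is at least $e^{-(1-\delta)L-o(L)}$, which exceeds $2C\eps$ for small $\eps$. If $\Phi$ were continuous with values in $\mathbb R^{n-1}$, the Borsuk--Ulam theorem would give a point $w$ on the boundary of the cube with $\Phi(W_w)=\Phi(W_{-w})$. This contradicts \eqref{fibre}, so $n_r(\eps)\ge n$. The $2^n$ corners of the cube have distinct codes, so also $B_r(\eps)\ge n$. Now let $\delta\to0$.

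It remains to sharpen the bound on $B_1$. Take $n=\lfloor L/\gamma\rfloor$, so that $\lambda_j\ge e^{-\gamma j-o(L)}$ uniformly in $j\le n$. The points of a grid with spacing $2C\eps/\lambda_j$ in direction $j$ have distinct codes. Hence
\[
B_1(\eps)\log2\ge\sum_{j\le n}\log\frac{\lambda_j}{C\eps}\ge(1-o(1))\frac{L^2}{2\gamma}.
\]
Since $\ell=L/\gamma$, this completes the proof of theorem \ref{main}.

\section{Results for single instances}

A representation is useful only if the iteration can be carried out on it. Define
\[
D(W,W')=\sup_{V\in Y_r}|F(W,V)-F(W',V)| .
\]
Let $\hat z_i$ be the quantity $z$ of \eqref{bp} with the product taken over all of $\partial i$. The free energy of an instance is assembled from the site terms $\log[\hat z_i]_r$ and the interaction terms $\log[1+\tau_\nu x_{\nu_1}x_{\nu_2}x_{\nu_3}]_r$. The magnetization of site $i$ is $\beta^{-1}\partial_{\theta_i}\log[\hat z_i]_r$, with the incoming surveys held fixed.

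\begin{theorem}\label{run}
Fix $\beta,k,\theta$ and $1>m_1>\dots>m_r>0$, and let $a,b$ be given by \eqref{ab}.

(i) Every $W\in X_r$ is within $D$-distance $\eta$ of a survey with finitely many atoms on every level. As $\eta\to0$, the latter is specified by at most $(1+o(1))\,n_1(\eta)$ real numbers if $r=1$, and by at most $n_r(\eta)^{1+o(1)}$ if $r\ge2$.

(ii) Run $T$ parallel sweeps of SP on any instance, from initial surveys in $X_r$, compressing every initial and every updated survey as in (i). Compared with the exact iteration, each site term and each interaction term changes by at most $2k(4k)^T\eta$. For each $0<\delta<1$, every magnetization changes by at most $C\big((4k)^T\eta\big)^{1-\delta}$, where $C$ is independent of $T$ and of the instance.
\end{theorem}

\begin{proof}
(i) For $r=1$, use theorem \ref{gauss}; the rule has $2M-1$ free parameters. For $r\ge2$, Carath\'eodory's theorem gives a measure with at most $\cN_r(L)+1$ atoms that has the same integrals as $W$ of the functions $\varphi_i$ in an approximation of $K_r$. Its distance from $W$ is $O(e^{-L})$. Compress each atom recursively. A uniform change of $F_{r-1}$ changes $F_r$ by no more than the same amount, so the total distance remains $O(e^{-L})$. Take $L=\log(1/\eta)+C$. The storage is $O(\prod_{j\le r}(\cN_j(L)+1))$, whose logarithm is $(1+o(1))f_r(L)$.

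(ii) By \eqref{comp}, the updated survey $U$ satisfies
\[
F(U,V)=\log[z_+(1+y)+z_-(1-y)]_r-\log[z]_r .
\]
Single out one incoming message $x_1$, and let $x_2$ be its partner in the interaction $\nu$. The function inside either bracket has the form
\[
\sum_\sigma A_\sigma(1+\sigma\tau_\nu x_1x_2)=(A_++A_-)(1+x_1y_1),\qquad
y_1=\tau_\nu x_2\frac{A_+-A_-}{A_++A_-}.
\]
Here $A_\sigma$ does not involve $x_1$. It equals $e^{\beta\theta_i\sigma}$ times at most $k-1$ factors $1+\sigma u$ with $|u|\le\tanh\beta$. Hence $|y_1|\le b$.

Applying \eqref{comp} to all messages other than $x_1$, the logarithm of the bracket becomes $F(W_1,V_1)$ plus a term independent of $W_1$. The survey $V_1\in Y_r$ is also independent of $W_1$. Replacing the inputs one at a time now gives
\[
D(U,U')\le2\sum_jD(W_j,W_j').
\]
The largest distance $D_T$ after $T$ sweeps thus obeys $D_0\le\eta$ and $D_{T+1}\le4(k-1)D_T+\eta$. It follows that $D_T\le(4k)^T\eta$.

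The same factorization applies to the interaction terms, and to $\hat z_i$ for every value of $\theta_i$ in $[-\theta,\theta]$. These terms therefore change by at most $2kD_T$. Applying \eqref{LK} in the variable $\theta_i$ bounds the change in the magnetization. When $2kD_T>1$ that bound is trivial.
\end{proof}

In particular, $O(T+\log(1/\eps))$ weighted fields per link reproduce $T$ sweeps of 1RSB survey propagation to accuracy $\eps$, on a graph of any size. Each update applies \eqref{rule} to a measure with at most $M^{2(k-1)}$ atoms.

\section{Discussion}

We have determined how far the sampled surveys of \cite{WK} can be compressed. For one step of replica symmetry breaking, the error can be made exponentially small in the number of fields. The best possible rate is the nome \eqref{nome}, whatever the value of $m\in(0,1)$. At $m=1$ a single number suffices, so that simplification is an isolated one.

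The second step changes the nature of the problem, since the cost then outgrows every power of $\log(1/\eps)$. Each further step increases it again, although no fixed number of steps makes it as large as a power of $1/\eps$.

Several limitations should be kept in mind. The surveys of a particular random ensemble might be more compressible than the worst case. The factor $(4k)^T$ takes no account of the stability of a fixed point. For $r\ge2$ we have bounded storage and not running time, and we have not tested the quadrature rule in decoding experiments. Finally, our estimates are not uniform in $r$, and the size of a survey under full replica symmetry breaking remains open.

\appendix

\section{Maximal volumes and the first step}

\subsection{Proof of lemma \ref{normal}}

(i) Take a basis of the span of the functions $H(\cdot,y)$, and points $x_i$ that maximize the absolute determinant of its evaluation matrix. By Cramer's rule the Lagrange functions $\varphi_i$ of these points are bounded by $1$, and $H(x,y)=\sum_i\varphi_i(x)H(x_i,y)$.

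(ii) Let $\Delta_j$ be the largest absolute determinant of a $j\times j$ matrix $(K(x_i,y_l))$, with $\Delta_0=1$. Suppose that $\Delta_j>0$ is attained by the matrix $A_j$ at the points $\mathbf x,\mathbf y$. The Schur complement
\[
K(x,y)-K(x,\mathbf y)A_j^{-1}K(\mathbf x,y)
\]
is a ratio of determinants, and is bounded by $\Delta_{j+1}/\Delta_j$. Hence $\Delta_{j+1}/\Delta_j\ge d_j(K)$. If this ratio is positive, Cramer's rule bounds the entries of $A_{j+1}^{-1}$ by $\Delta_j/\Delta_{j+1}$. Writing $s_i$ for the $i$th largest singular value, we obtain
\begin{equation}\label{vol}
s_{j+1}(A_{j+1})\ge\frac{\Delta_{j+1}}{(j+1)\Delta_j}\ge\frac{d_j(K)}{j+1}.
\end{equation}

List together the row points of $A_1,\dots,A_{n+4}$, allowing repetitions, and do the same with the column points. This gives a $p\times p$ matrix $A$ of values of $K$, with $p\le(n+4)^2$. It contains each $A_i$, so $s_{j+4}(A)\ge d_{j+3}(K)/(n+4)$ for $j\le n$.

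Let $e=(1/p,\dots,1/p)^{\top}$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto $\{e,Ae\}^\perp$ and $\{e,A^{\top}e\}^\perp$. Since $A-\Pi_1A\Pi_2$ has rank at most $4$,
\[
\tilde s_j:=s_j(\Pi_1A\Pi_2)\ge s_{j+4}(A)>0\qquad(j\le n).
\]
The corresponding unit singular vectors $\mu_j,\nu_j$ lie in the ranges of $\Pi_1,\Pi_2$. Thus their entries sum to zero, and
\[
\mu_j^{\top}Ae=e^{\top}A\nu_j=0,\qquad \mu_i^{\top}A\nu_j=\tilde s_j\delta_{ij}.
\]
The vectors
\[
W_w=e+\frac1{np}\sum_jw_j\mu_j,\qquad V_v=e+\frac1{np}\sum_jv_j\nu_j
\]
are probability vectors on the listed points. They satisfy \eqref{nf} with $\lambda_j=\tilde s_j/(np)^2$. \qed

\subsection{Proof of proposition \ref{rank}(i)}

Write $m=m_1$. For the upper bound, fix $n$ with $\gamma-(\log4)/n\ge\gamma'$. By \eqref{Gamma},
\[
\frac1{1+xy}=\sum_{i\ge0}\rho^i\,\Gamma .
\]
The kernel $\rho$ has rank one, so $\rho^i\Gamma$ is a sum of $n$ products, each bounded by $C\zeta_n^i\le Ce^{-\gamma'ni}$. Insert this series into \eqref{euler}, and then into
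\[
K_1(x,y)-1=mx\int_0^y(1+xy')^{m-1}\rd y'.
\]
The integrations act only on the factors depending on $y$, and are bounded in the supremum norm. Listing the products in order of $i$ gives the stated expansion. In particular $d_n(K_1)\le e^{-\gamma n+o(n)}$.

For the lower bound, consider first the Cauchy kernel $K_0=1/(1+xy)$. Border its matrix $A_n$ by the points $x$ and $y$. By Cauchy's determinant formula, the absolute determinant is multiplied by
\[
\frac{1}{1+xy}\left|\frac{R(x)}{R(-1/y)}\right|,\qquad R(x)=\prod_{i=1}^n\frac{x-x_i}{1+xy_i}.
\]
Hence $\Delta_{n+1}/\Delta_n\ge\zeta_n/2$. An entrywise error $\eps$ in $A_{n+1}$ has operator norm at most $(n+1)\eps$. Therefore \eqref{vol} and \eqref{zol} give
\begin{equation}\label{cauchy}
d_n(K_0)\ge\frac{e^{-\gamma n}}{2(n+1)^2}.
\end{equation}

Suppose now that every $K_1(\cdot,y)$ lies within $\eps\le1$ of a space $U$ of dimension at most $n$. Apply \eqref{LK} to $y\mapsto\Lambda(K_1(\cdot,y))$, for each functional $\Lambda$ of norm one that vanishes on $U$. By the Hahn--Banach theorem, every function
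\[
\partial_y^2K_1(x,y)=m(m-1)x^2(1+xy)^{m-2}
\]
of $x$ lies within $C\eps^{1-\delta}$ of $U$. We have $m(m-1)\neq0$, and
\[
\frac{1}{1+xy}=1-xy+y^2(1-m)\int_0^1(1-t)^{-m}\,x^2(1+txy)^{m-2}\rd t .
\]
It follows that every $K_0(\cdot,y)$ lies within $C\eps^{1-\delta}$ of $U+\mathrm{span}\{1,x\}$. Thus $d_{n+2}(K_0)\le Cd_n(K_1)^{1-\delta}$ for large $n$. With \eqref{cauchy}, and since $\delta$ is arbitrary, we get $d_n(K_1)\ge e^{-\gamma n-o(n)}$. \qed

\section{Adding a step of replica symmetry breaking}

Let $K$ be a continuous kernel with values in $[1-\kappa,1+\kappa]$, let $0<s<1$, and put
\[
\tilde K(W,V)=\Big(\iint K\rd W\rd V\Big)^s .
\]
By \eqref{rec}, this operation takes $K_r$ to $K_{r+1}$. We bound $\cN_{\tilde K}$ from both sides by counting multi-indices $\alpha=(\alpha_j)$ of nonnegative integers. We write $|\alpha|=\sum_j\alpha_j$ and fix $0<\delta<1/2$.

\subsection{Counting from above}

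\begin{lemma}\label{up}
Suppose that $K-1=\sum_j\varphi_j\otimes\psi_j$, with $\|\varphi_j\|_\infty\le1$, $\|\psi_j\|_\infty\le e^{-E_j}$, and $\sum_je^{-tE_j}<\infty$ for all $t>0$. For each sufficiently large $J$ there is a constant $C$ such that, for all $L\ge2$ and $t>0$,
\begin{equation}\label{upeq}
\log\cN_{\tilde K}(L)\le C\log L+\frac{t(L+C)}{1-\delta}-\sum_{j>J}\log(1-e^{-tE_j}).
\end{equation}
\end{lemma}

\begin{proof}
Take $J$ so large that $E_j\ge1$ for $j>J$ and $S=\sum_{j>J}e^{-\delta E_j}\le(1-\kappa)/3$. Put
\[
u_j=\int\varphi_j\rd W\int\psi_j\rd V,\qquad u=\sum_{j\le J}u_j,\qquad\bar\kappa=\kappa+2S<1.
\]
Then $|u|\le\kappa+S$. Expand
\[
\tilde K=\sum_{d\ge0}\binom sd\Big(u+\sum_{j>J}u_j\Big)^d
\]
into monomials $u^i\prod_{j>J}u_j^{\alpha_j}$. Since $|\binom sd|\le1$, the terms of degree $d$ have total absolute value at most $\bar\kappa^d$. Those among them with $\sum_j\alpha_jE_j>\Lambda$ contribute at most $e^{-(1-\delta)\Lambda}\bar\kappa^d$.

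Keep only the terms with $d\le CL$ and $\sum_j\alpha_jE_j\le\Lambda$, where $\Lambda=(L+C)/(1-\delta)$. For large $C$ the error is below $e^{-L}$. Each monomial in the $u_j$ is a kernel of rank one. There are at most $(CL+1)^J$ choices for the exponents of $u_1,\dots,u_J$, and at most $e^{t\Lambda}\prod_{j>J}(1-e^{-tE_j})^{-1}$ choices for the others.
\end{proof}

\subsection{Counting from below}

\begin{lemma}\label{low}
There is a constant $C$, depending only on $\delta$, $s$ and $\kappa$, with the following property. If $K$ admits a representation \eqref{nf} with positive $\lambda_1,\dots,\lambda_n$, then for all $L>0$,
\[
\cN_{\tilde K}(L)\ge\tfrac34|\cA|,\qquad
\cA=\Big\{\alpha:\ \sum_{j=1}^n\alpha_j\big(C+\log(1/\lambda_j)\big)\le(1-\delta)L-C\Big\}.
\]
\end{lemma}

\begin{proof}
The numbers $z_0\pm\sum_j\lambda_j$ lie in $[1-\kappa,1+\kappa]$. In particular $\lambda_j<1$. For $v\in[-1,1]^n$, the function
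\[
G(w,v)=\Big(z_0+\sum_j\lambda_jw_jv_j\Big)^s
\]
is holomorphic in $w$ near the closed unit polydisc, and is bounded by $2$ on that polydisc. For real $w$ it equals $\tilde K(W_w,V_v)$.

Work in the complex space $L^2([-1,1]^n)$ of functions of $v$, with the product of arcsine probability measures. An approximation of $\tilde K$ supplies a subspace $U$, of dimension at most $\cN_{\tilde K}(L)$, that is within $e^{-L}$ of $G(w,\cdot)$ for all $w$ in the real cube. Let $\Pi$ be the projection onto $U^\perp$, and put $\Psi(w)=\Pi G(w,\cdot)$. Then $\|\Psi\|\le2$ on the polydisc and $\|\Psi\|\le e^{-L}$ on the real cube.

We extend the second bound to a small polydisc whose radius $\eta\le1/4$ does not depend on $n$. Let $w=w'+\mathrm iw''$ with all $|w_j|\le\eta$. The function
\[
\xi\longmapsto\log\big\|\Psi\big(w'+\xi w''/(2\eta)\big)\big\|
\]
is subharmonic in the unit disc. It is at most $\log2$ there, and at most $-L$ on the real diameter. Choose $\eta=\eta(\delta)$ so that, in the upper half disc, the diameter has harmonic measure at least $1-\delta$ as seen from $2\mathrm i\eta$. Evaluating at this point gives $\|\Psi(w)\|\le2e^{-(1-\delta)L}$.

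The coefficient of $w^\alpha$ in $\Psi$ is $c_\alpha\lambda^\alpha\,\Pi v^\alpha$, where, with $d=|\alpha|$,
\[
c_\alpha=z_0^{\,s-d}\binom sd\frac{d!}{\alpha!}.
\]
For $d\ge1$ we have $|\binom sd|\ge s(1-s)/d^2$, and $1-\kappa\le z_0\le2$. Hence $|c_\alpha|\ge C^{-1}e^{-2d}$ for all $\alpha$. Cauchy's estimate yields
\[
\|\Pi v^\alpha\|\le Ce^{-(1-\delta)L}(e^2/\eta)^{|\alpha|}\lambda^{-\alpha}.
\]
The right-hand side increases with each $\alpha_j$.

Let $\mathsf T_\alpha$ be the orthonormal products of Chebyshev polynomials. Each $\mathsf T_\alpha$ is a combination of monomials $v^{\alpha'}$ with $\alpha'\le\alpha$. By the three-term recurrence, the absolute values of its coefficients sum to at most $[\sqrt2(1+\sqrt2)]^{|\alpha|}\le4^{|\alpha|}$. Thus $\|\Pi\mathsf T_\alpha\|\le1/2$ for all $\alpha\in\cA$, if the constant in the definition of $\cA$ is large enough. Bessel's inequality now gives
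\[
\dim U\ge\sum_{\alpha\in\cA}\|(1-\Pi)\mathsf T_\alpha\|^2\ge\tfrac34|\cA| .\qedhere
\]
\end{proof}

\subsection{Proof of proposition \ref{rank}(ii) for two steps}

For the upper bound, fix $0<\gamma'<\gamma$. By proposition \ref{rank}(i), applied with a slightly larger exponent, we may use lemma \ref{up} with $E_j\ge\gamma'j$ for $j>J$. The last term of \eqref{upeq} is then at most
\[
-\int_0^\infty\log(1-e^{-t\gamma'u})\rd u=\frac{\pi^2}{6\gamma't}.
\]
Take $t=\sqrt{c/L}$. Letting $\delta\to0$ and $\gamma'\to\gamma$ gives $\log\cN_2(L)\le(1+o(1))f_2(L)$.

For the lower bound, apply lemmas \ref{normal}(ii) and \ref{low} to $K_1$ with $n=\lceil L/\gamma\rceil$. Put $j_0=\lceil\log^2L\rceil$. For large $L$ and $j_0\le j\le n$,
\[
C+\log(1/\lambda_j)\le(1+\delta)\gamma j .
\]
Let $\nu=\lfloor(1-2\delta)L/((1+\delta)\gamma)\rfloor$. Given a partition of $\nu$, delete its parts smaller than $j_0$, and let $\alpha_j$ be the multiplicity of $j$ among the remaining parts. Then $\alpha\in\cA$, and each $\alpha$ arises from at most $(\nu+1)^{j_0}$ partitions. The logarithm of the number of partitions of $\nu$ is asymptotic to $\pi\sqrt{2\nu/3}$ \cite{HR}. Hence
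\[
\log\cN_2(L)\ge(1-o(1))\,\pi\sqrt{2\nu/3}-O(\log^3L).
\]
Letting $\delta\to0$ completes the case $r=2$.

\subsection{Proof of proposition \ref{rank}(ii) for further steps}

Assume that $\log\cN_r\sim f_r$ for some $r\ge2$.

\emph{Upper bound.} Let $H_i$ be a kernel of rank at most $\cN_r(i)$ within $e^{-i}$ of $K_r$, and write
\[
K_r-1=(H_1-1)+\sum_{i\ge0}(H_{i+2}-H_{i+1}).
\]
The $i$th difference is bounded by $e^{-i}$ and has rank at most $2\cN_r(i+2)$. Lemma \ref{normal}(i) therefore gives an expansion as in lemma \ref{up} in which, for all large integers $i$, at most $e^{(1+\delta)f_r(i)}$ terms have $E_j=i$. Choose $J$ so that only such integers, say $i\ge i_0$, occur for $j>J$. Put
\[
t_0=\frac{(1+\delta)^3c}{\log^{(r-1)}L},\qquad t=(1+\delta)t_0 .
\]
For $t\le1\le E$ we have $-\log(1-e^{-tE})\le2e^{-tE}/t$. The last term of \eqref{upeq} is thus at most
\[
\frac2t\sum_{i\ge i_0}e^{(1+\delta)f_r(i)-ti}\le\frac{C}{t_0^2}\,e^{\Theta},\qquad
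\Theta=\sup_{i\ge i_0}\big((1+\delta)f_r(i)-t_0i\big).
\]
If $r=2$, maximizing over real $i$ gives $\Theta\le(1+\delta)^2c/t_0=(\log L)/(1+\delta)$. If $r\ge3$ and $L$ is large, the expression in the supremum is negative for $i\ge(\log L)^{1/(1+\delta)}$. For smaller $i$ it is $o(\log L)$.

In both cases the last term of \eqref{upeq} is at most $L^{1/(1+\delta)+o(1)}$, which is $o(f_{r+1}(L))$. Therefore
\[
\log\cN_{r+1}(L)\le\Big(\frac{(1+\delta)^4}{1-\delta}+o(1)\Big)f_{r+1}(L).
\]

\emph{Lower bound.} Choose
\[
E=\frac{(\log L)^2}{c}\quad(r=2),\qquad E=\log L\,(\log\log L)^2\quad(r\ge3).
\]
Apply lemmas \ref{normal}(ii) and \ref{low} to $K_r$ with $n=\cN_r(E)-4$. Since $\log n\sim f_r(E)=o(E)$, we have $C+\log(1/\lambda_j)\le(1+o(1))E$ for all $j\le n$. So for large $L$ the set $\cA$ contains every $\alpha$ with $|\alpha|=d:=\lfloor(1-2\delta)L/E\rfloor$. There are $\binom{n+d-1}{d}\ge(n/d)^d$ of these, and $d\le L$. Hence
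\[
\log\cN_{r+1}(L)\ge d\,(\log n-\log L)-1 .
\]
If $r=2$, then $\log n\sim2\log L$. If $r\ge3$, then $\log L=o(\log n)$ and $\log^{(r-2)}E\sim\log^{(r-1)}L$. In both cases the right-hand side is asymptotic to $(1-2\delta)f_{r+1}(L)$.

Letting $\delta\to0$ in the two bounds completes the induction. \qed

\end{document}
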